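\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Jq}{\mathcal{J}_q}
\newcommand{\Sq}{\mathcal{S}_q}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\dist}{dist}
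\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Rates of Noisy Finite-Difference Methods \\
With Block or Pairwise Independent Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the best achievable rate of a zeroth-order method depends on the
directions in which it may perturb its argument.
The objective function on $\R^d$ satisfies the Polyak-{\L}ojasiewicz (PL)
condition, and its gradient and $q$-th derivative are Lipschitz-continuous in
the operator norm, with all constants fixed.
The algorithm can be adaptive and randomized, but it sees only
\emph{differences} of function values, each corrupted by standard Gaussian noise.
Write the worst-case expected error after $T$ differences, up to factors
independent of $d$ and $T$, as $\min\{1,\Lambda/T\}^{q/(q+1)}$.
For unrestricted directions it is known that $\Lambda = d^2$.
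We prove the following.
(i) For every closed spanning set of directions, $\Lambda \geq d^{1+1/q} m$,
where $m$ is the number of directions from the set that are needed to
approximate a Gaussian vector.
(ii) If at most $k$ coordinates are perturbed at a time, then
$\Lambda = d^2 \max\{1, d^{1/q}/k\}$. Thus the critical block size is $d^{1/q}$.
(iii) For $q=1$, the best set of $N \geq d$ directions has
$\Lambda = d^3/\min\{d,\log(eN/d)\}$, so that the unrestricted rate requires
exponentially many directions.
(iv) For $q \leq 2$, pairwise independent Rademacher perturbations guarantee
$\Lambda = d^{2+1/q}$ and in general nothing better, whereas mutually
independent ones give $d^2$.
All the lower bounds hold already for strongly convex functions.
The rates in (ii)--(iv) are attained by the Stochastic Heavy Ball method with any
fixed momentum coefficient in $[0,1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

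Many algorithms for minimizing a function $J : \R^d \to \R$ from noisy values
use those values only through differences such as
$J(\bth + c\bD) - J(\bth - c\bD)$.
Tadipatri and Vidyasagar \cite{TV} prove that the Stochastic Heavy Ball (SHB)
method converges almost surely when it is driven by such differences.
Their hypotheses leave much freedom.
The components of $\bD$ need only be \emph{pairwise} independent, and it is
enough to update a random \emph{block} of coordinates at each step.
The aim of this paper is to find out how far such guarantees can be improved
when the perturbations are only pairwise independent, or are confined to a block.
We show that each restriction can cost a power of the dimension, and that no
choice of step size, increment, momentum or update rule recovers the loss.
The losses are determined up to constants, and SHB turns out to be optimal
under the restrictions.

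\subsection{Literature Review}

Stochastic approximation with finite differences begins with Kiefer and
Wolfowitz \cite{KW} and Blum \cite{Blum}, who perturb one coordinate at a time.
The simultaneous perturbation (SPSA) gradient of Spall \cite{Spall} is
\begin{equation}\label{eq:spsa}
\h = \frac{J(\bth + c\bD) - J(\bth - c\bD) + \xi}{2c}\,\bD ,
\qquad \bD \in \{-1,1\}^d ,
\end{equation}
where $c$ is the increment, $\xi$ is the measurement error, and each $\Delta_i$
is a Rademacher (uniformly distributed) sign.
Cheaper perturbations have often been proposed, for instance rows of a Hadamard
matrix \cite{BFMW} and matrices of low rank \cite{LOZO}.
When the increment can be made small without amplifying the noise, many such
choices enjoy the same complexity bound \cite{MaHuang}.
Upper bounds on the errors of several particular estimators are compared in
\cite{BCCS}.

The algorithm analyzed in \cite{TV} is Polyak's \cite{Polyak} recursion with a
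stochastic gradient, namely
\begin{equation}\label{eq:shb}
\bth_{t+1} = \bth_t + \mu(\bth_t - \bth_{t-1}) - \alpha_t \h_{t+1},
\qquad \mu \in [0,1).
\end{equation}
Building on \cite{KV,LiuYuan}, that paper allows $\h_{t+1}$ to have a bias and a
growing variance.
Pairwise independent perturbations are treated in its Section 3.3, and block
updating in its Section 4.
The rates there are stated as exponents of $t$, and the dependence on $d$ is
not tracked.

Next we turn to lower bounds.
For strongly convex functions with a Lipschitz-continuous $q$-th derivative,
Polyak and Tsybakov \cite{PT} show that the optimal error after $T$ noisy
evaluations decays as $T^{-q/(q+1)}$.
Shamir \cite{Shamir} proves the lower bound $d/\sqrt{T}$ for $q=1$.
Akhavan et al.\ \cite{ACPT} obtain the upper bound $(d^2/T)^{q/(q+1)}$, also for
PL functions, using directions distributed continuously on a sphere.
A matching lower bound for higher smoothness is due to Zhang et al.\
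\cite{Zhang}; see also \cite{Loginov}, and \cite{Yu} for smoothness measured in
the Frobenius norm.
These lower bounds apply to arbitrary query points, and so they cannot
distinguish one family of perturbations from another.

Two other papers are close to ours in spirit.
Jamieson, Nowak and Recht \cite{JNR} give a method for $q=1$ that compares
pairs of points differing in one coordinate.
Its error is $d^{3/2}/\sqrt{T}$ up to logarithms, and they ask whether the
dependence on $d$ can be improved.
The case $k=q=1$ of Theorem \ref{thm:block} shows that it cannot, as long as the
comparisons are coordinatewise and the noise is Gaussian.
Hu et al.\ \cite{Hu} prove lower bounds for algorithms that see only gradient
estimates, where an adversary chooses the estimates subject to bounds on bias
and variance.
In our setting the observations are actual differences of the objective
function, and only that function is chosen adversarially.
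We know of no earlier minimax bound in this setting that depends on the block
size or on the number of available directions.

\subsection{Contributions of the Paper}

All results refer to the normalized function class and the noisy difference
queries of Section \ref{sec:form}, and $\Lambda$ is as in the abstract.
\begin{itemize}
\item We prove a lower bound for an arbitrary closed spanning set of directions,
in terms of one geometric quantity, which we call its \textbf{depth}.
The algorithm is free to choose base points and increments adaptively.
\item We find the minimax rate for perturbations of at most $k$ coordinates, for
all $d$, $k$, $T$ and integers $q \geq 1$.
Blocks of size about $d^{1/q}$ are necessary and sufficient for the
unrestricted rate of \cite{ACPT,Zhang}.
\item We find the minimax rate for the best set of $N$ directions when $q=1$.
For $q \geq 2$, our two bounds on $\Lambda$ differ by a factor of order at most
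$1+\log\log(eN/d)$.
\item For $q \leq 2$, we show that the pairwise independence assumed in
\cite{TV} costs, in the worst case, a factor of order exactly $d^{1/q}$ in the
number of measurements, compared with mutual independence.
\end{itemize}
The main new idea is the construction of the hard functions.
We start from the number of admissible moves needed to reach a point, and smooth
this quantity by operations that commute with translations.
The smoothing is that of Lasry and Lions \cite{LL}, and the statistical step is
the van Trees inequality \cite{GL}.
The upper bounds combine the Lyapunov function of \cite{TV} with kernels in the
manner of \cite{Fabian,PT}.
What is new in them is a sparse estimator whose bias has the right dependence
on $d$ and $k$.

\subsection{Organization of the Paper}

Section \ref{sec:form} describes the functions and the queries.
Section \ref{sec:lower} contains the general lower bound, and
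Section \ref{sec:upper} the convergence theorem for SHB and the gradient
estimator.
These are combined in Section \ref{sec:appl} to give the sharp rates.
Section \ref{sec:conc} lists what remains open.

\section{Problem Formulation and Reprise of Relevant Results}\label{sec:form}

\subsection{Standing Assumptions and Their Significance}

Fix an integer $q \geq 1$.
The symbol $\nm{\cdot}$ denotes the Euclidean norm of a vector, and the operator
norm of a matrix or a multilinear form.
Let $\Jq$ consist of the $C^q$ functions $J : \R^d \to \R$ with the following
properties.
\begin{enumerate}
\item[(S1)] Both $\nabla J$ and $D^q J$ are Lipschitz-continuous with constant $2$.
\item[(S2)] The infimum $J^*$ is attained, and $J(\bz) - J^* \leq 1$.
\item[(PL)] $\nm{\nabla J(\bth)}^2 \geq J(\bth) - J^*$ for all $\bth$.
\end{enumerate}
For $q=1$ these are the assumptions under which rates are derived in \cite{TV},
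with numerical values assigned to the constants so as to isolate the role of the
dimension.
Let $\Sq$ consist of the $C^\infty$ members of $\Jq$ that satisfy
$\frac12 I \preceq \nabla^2 J \preceq \frac32 I$.
Upper bounds are proved on $\Jq$, and lower bounds on the smaller class $\Sq$.

Throughout, $\g$ is a standard Gaussian vector in $\R^d$, and
$[n] = \{1,\dots,n\}$.
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive
constants that depend only on $q$ and, in statements about SHB, on $\mu$.
We write
\[
R(\Lambda,T) := \min\{1, \Lambda/T\}^{q/(q+1)} .
\]
An error of order $R(\Lambda,T)$ means that about
$\Lambda \varepsilon^{-1-1/q}$ queries are needed for a small accuracy
$\varepsilon$.

\subsection{Types of Perturbations Considered}

An \textbf{algorithm} makes a finite number $n$ of queries.
At query $t$ it selects two points $\x_t^+ , \x_t^- \in \R^d$ and observes
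\begin{equation}\label{eq:query}
Y_t = J(\x_t^+) - J(\x_t^-) + \xi_t ,
\end{equation}
where the $\xi_t$ are independent $N(0,1)$ variables.
The query points and the final output $\hat\bth$ are measurable functions of the
earlier observations and of an independent random seed.

\begin{definition}
A \textbf{dictionary} is a closed set $\D \subseteq \R^d$ that spans $\R^d$ and
is a union of lines through the origin.
Its minimax error is
\[
\Err_T(\D) := \inf \, \sup_{J \in \Jq} E[ J(\hat\bth) - J^* ] ,
\]
where the infimum is over all algorithms that make $T$ queries, each with
$\x_t^+ - \x_t^- \in \D$.
\end{definition}

We consider three types of dictionaries.

\textbf{Type 1: Blocks.}
$\D_k$ is the set of vectors with at most $k$ nonzero components.

\textbf{Type 2: Finitely many directions.}
$\D$ is a union of at most $N$ lines, where $N \geq d$.
All lines that the algorithm might use are counted, not just those used in one
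run. We put
\[
s := \log(eN/d) \geq 1 .
\]

\textbf{Type 3: Low rank.}
The argument is a $\sqrt d \times \sqrt d$ matrix, and $\D$ consists of the
matrices of rank at most $r$, where $1 \leq r \leq \sqrt d$.

The model includes SGD, SHB, Nesterov's method and ADAM with arbitrary random
parameters, whenever their gradients are built from differences along $\D$.
It includes methods that use only the sign of $Y_t$.
It also includes schemes that take several measurements on one line and combine
them with weights adding up to zero, since each measurement can be replaced by
a query against a fixed point of that line.

Two limitations should be kept in mind.
First, an algorithm that uses the individual function values is outside the model.
Second, the dictionary restricts the \emph{perturbation} and not the update.
If one perturbs all coordinates and afterwards discards some components of $\h$,
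then the relevant dictionary is that of the full perturbation.
Type 1 describes the form of block updating in which only the selected
coordinates are perturbed.

\subsection{Relevant Results}

\begin{lemma}\label{lem:smooth}
Suppose $\nabla f$ is $L$-Lipschitz and $f$ is bounded below. Then
\[
| f(\x+\y) - f(\x) - \IP{\nabla f(\x)}{\y} | \leq \frac L2 \nm{\y}^2 ,
\qquad
\nm{\nabla f(\x)}^2 \leq 2L \, [ f(\x) - \inf f ] .
\]
\end{lemma}

The first bound is Taylor's theorem, and the second follows by taking
$\y = -\nabla f(\x)/L$; compare \cite[Lemmas 1 and 2]{TV}.
We also need a special case of the Robbins-Siegmund theorem \cite{RS}.
Here and below, $E_t$ denotes conditional expectation given the history up to
time $t$.

\begin{lemma}\label{lem:RS}
Suppose $Z_t \geq 0$ is adapted and $E_t Z_{t+1} \leq Z_t + g_t$, where the
constants $g_t \geq 0$ are summable.
Then $Z_t$ converges almost surely to a finite limit.
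\end{lemma}

\section{A Meta-Theorem on Lower Bounds}\label{sec:lower}

\subsection{The Depth of a Dictionary}

Let $\Sigma_0 = \{\bz\}$, and let $\Sigma_j$ be the set of sums of $j$ elements
of $\D$.
These sets increase with $j$, and $\Sigma_d = \R^d$.

\begin{definition}
The \textbf{length} of a vector and the \textbf{depth} of $\D$ are
\[
\ell(\vb) := \min\{ j : \vb \in \Sigma_j \} , \qquad
m(\D) := \min\{ j : E \dist^2(\g,\Sigma_j) < d/2 \} .
\]
The \textbf{cost} of an algorithm is $\sum_t \ell(\x_t^+ - \x_t^-)$.
\end{definition}

The length is subadditive, and is unchanged when $\vb$ is multiplied by a
nonzero scalar.
Since $E\nm{\g}^2 = d$, we have $1 \leq m(\D) \leq d$.
An algorithm that makes $T$ queries along $\D$ has cost at most $T$.

\begin{lemma}\label{lem:depth}
For dictionaries of Types 1, 2 and 3 respectively,
\[
m(\D) > \frac{d}{12k} , \qquad
m(\D) > \frac{d}{64 s} , \qquad
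m(\D) > \frac{\sqrt d}{10 r} .
\]
\end{lemma}

\begin{proof}
The set $\Sigma_j$ is a union of subspaces $U$.
Hence $E\dist^2(\g,\Sigma_j) = d - W_j$, where
$W_j = E \sup_U \nm{\Pi_U \g}^2$ and $\Pi_U$ is the orthogonal projection.
It suffices to show that $W_j \leq d/2$ whenever the integer $j \geq 1$ does not
exceed the stated bound.

\textbf{Type 1.}
The elements of $\Sigma_j$ have at most $jk$ nonzero components.
By Schwarz' inequality,
$W_j \leq (jk \, E \sum_i g_i^4)^{1/2} = (3jkd)^{1/2} \leq d/2$.

\textbf{Type 2.}
There are at most $\binom Nj \leq (eN/j)^j$ subspaces, each of dimension at most
$j$, and $E \exp(\nm{\Pi_U\g}^2/4) \leq 2^{j/2}$ for each.
By Jensen's inequality,
\[
W_j \leq 4j \log(eN/j) + 2j = 4js + 4j\log(d/j) + 2j
\leq \frac{4 + 4\log 64 + 2}{64}\, d < \frac d2 .
\]
Here we used $j/d \leq 1/64$, and the fact that $x\log(1/x)$ increases on
$(0,1/e)$.

\textbf{Type 3.}
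The elements of $\Sigma_j$ have rank at most $jr$.
Let $G$ denote $\g$ arranged as a matrix.
Its largest singular value has mean at most $2d^{1/4}$ \cite{DS}, and variance at
most $1$ by the Gaussian Poincar\'e inequality.
Hence $W_j \leq jr\,E\nm{G}^2 \leq 5jr\sqrt d \leq d/2$.
\end{proof}

\subsection{The Lower Bound for an Arbitrary Dictionary}

\begin{theorem}\label{thm:meta}
Let $\D$ be any dictionary and let $T>0$.
Suppose an algorithm has expected cost at most $T$ for every $J \in \Sq$. Then
\begin{equation}\label{eq:meta}
\sup_{J \in \Sq} E[ J(\hat\bth) - J^* ] \gtrsim
R\big( \max\{ d^{1+1/q}\, m(\D) ,\, d^2 \} , T \big) .
\end{equation}
In particular, the right side is a lower bound for $\Err_T(\D)$, up to a
constant.
\end{theorem}

The term $d^2$ is the known unrestricted bound \cite{Shamir,Zhang}.
We rederive it in a few lines, in order to have it in the present normalization.
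The new term is $d^{1+1/q} m(\D)$.

The plan of the proof is as follows.
We hide the minimizer by adding to $\frac12\nm{\bth}^2$ a small, randomly shifted
copy of a function $\Psi$.
For the shift to move the minimizer in many directions, $\Psi$ must have a large
Laplacian at a typical point.
For a query to reveal little about the shift, $\nabla\Psi$ must change little
along \emph{every} line parallel to $\D$, however far one travels on it.
For the coordinate axes, a sum of functions of one variable has both properties,
but a general dictionary offers no such structure.
Instead we use the function $\ell$, which changes by at most one along every
such line.
After smoothing, Lemma \ref{lem:smooth} converts this bound on values into a
bound on gradients.

Let $m \geq 1$ and $1 \leq \lambda \leq \sqrt d$.
We call a $C^\infty$ function $\Psi$ an \textbf{$(m,\lambda)$-profile} if, for
all $\z$ and $\vb$,
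\begin{enumerate}
\item[(P1)] $\nm{\nabla\Psi(\z)}^2 \leq 128 d$ and $\nm{\nabla^2\Psi(\z)} \leq 1$;
\item[(P2)] $\nm{D^{q+1}\Psi(\z)} \leq C_q \lambda^{1-q}$;
\item[(P3)] $E \tr \nabla^2\Psi(\g) \geq d/8$;
\item[(P4)] $\nm{\nabla\Psi(\z+\vb) - \nabla\Psi(\z)}^2 \leq 512\,(d/m)\,\ell(\vb)$.
\end{enumerate}
Here $C_q$ is a sufficiently large constant that depends only on $q$.

\begin{lemma}\label{lem:profile}
Every dictionary has an $(m(\D),1)$-profile.
\end{lemma}

\begin{proof}
Write $m = m(\D)$, and define
\begin{align*}
f_0(\z) &:= d \min\{ 1 , \ell(\z)/m \} , \\
f_1(\z) &:= \inf_{\y} \big[ f_0(\z+\y) + \tfrac14\nm{\y}^2 \big] , \qquad
f_2(\z) := \sup_{\y} \big[ f_1(\z+\y) - \tfrac12\nm{\y}^2 \big] .
\end{align*}
Thus $f_2$ is a Lasry-Lions regularization of $f_0$.
For $\tau>0$, let $P_\tau f(\z) := E f(\z + \sqrt\tau\,\g)$.

\textbf{Step 1: Variation along the dictionary.}
Because $\ell$ is symmetric and subadditive, $f = f_0$ satisfies
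\begin{equation}\label{eq:osc}
0 \leq f \leq d , \qquad
|f(\z+\vb) - f(\z)| \leq (d/m)\,\ell(\vb) \quad \text{for all } \z,\vb .
\end{equation}
The second property is preserved by translations, addition of constants, infima,
suprema and averages.
Also $0 \leq f_1 \leq f_0$ and $f_1 \leq f_2 \leq \sup f_1$.
Therefore \eqref{eq:osc} holds for $f_1$, for $f_2$, and for $P_\tau f_2$.

\textbf{Step 2: Curvature.}
The function $f_2(\z) + \frac12\nm{\z}^2$ is a supremum of affine functions, and
so it is convex.
In particular, $f_2$ is continuous.
Similarly, $f_1(\y) - \frac14\nm{\y}^2$ is an infimum of affine functions, and so
it is concave. Now
\[
f_2(\z) - \tfrac12\nm{\z}^2 =
\sup_{\y} \Big[ \big( f_1(\y) - \tfrac14\nm{\y}^2 \big)
- \nm{\z - \tfrac12\y}^2 \Big] .
\]
The bracket is jointly concave in $(\y,\z)$, and hence the left side is concave.
Averaging preserves convexity and concavity, and $P_\tau f_2$ is $C^\infty$.
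It follows that
\begin{equation}\label{eq:hess}
\nm{\nabla^2 P_\tau f_2} \leq 1 \quad \text{for all } \tau > 0 .
\end{equation}

\textbf{Step 3: Growth.}
Since $f_0(\bz)=0$, we have $f_1(\z) \leq \frac14\nm{\z}^2$.
Together with $\nm{\z+\y}^2 \leq 2\nm{\z}^2 + 2\nm{\y}^2$, this gives
$f_2(\z) \leq \frac12\nm{\z}^2$, and thus $P_{1/32} f_2(\bz) \leq d/64$.
In the other direction, $f_0 = d$ outside $\Sigma_{m-1}$, so that
\[
f_2(\z) \geq f_1(\z) \geq \min\{ d , \tfrac14 \dist^2(\z,\Sigma_{m-1}) \} .
\]
We have $\min\{d,x\} \geq x - x^2/(4d)$ and
$\dist(\z,\Sigma_{m-1}) \leq \nm{\z}$.
By the definition of the depth, $E\dist^2(\g,\Sigma_{m-1}) \geq d/2$. Hence
\[
P_1 f_2(\bz) \geq \frac d8 - \frac{E\nm{\g}^4}{64 d}
= \frac d8 - \frac{d+2}{64} \geq \frac{5d}{64} .
\]
Thus $P_\tau f_2(\bz)$ increases by at least $d/16$ between $\tau = 1/32$ and
$\tau = 1$.
By the heat equation, its derivative is $\frac12 \tr\nabla^2 P_\tau f_2(\bz)$.
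The mean value theorem yields a number $\sigma \in (1/64,1/2)$ such that
\begin{equation}\label{eq:lap}
\tr \nabla^2 P_{2\sigma} f_2(\bz) \geq d/8 .
\end{equation}

\textbf{Step 4: The profile.}
Define $\Psi(\z) := \sigma^{-1} (P_\sigma f_2)(\sqrt\sigma\,\z)$.
Then $\nm{\nabla^2\Psi} \leq 1$ by \eqref{eq:hess}, and $0 \leq \Psi \leq 64d$.
So Lemma \ref{lem:smooth} gives (P1).
The left side of (P3) equals the left side of \eqref{eq:lap}, which gives (P3).

For fixed $\vb$, the function $\Psi(\cdot+\vb) - \Psi(\cdot)$ has a $2$-Lipschitz
gradient.
By \eqref{eq:osc}, it takes values in $[-K,K]$ with $K = 64(d/m)\ell(\vb)$.
By Lemma \ref{lem:smooth}, the squared norm of its gradient is at most $8K$.
This is (P4).

Finally, $\Psi = P_{1/2}\tilde\Psi$, where
$\tilde\Psi(\z) = \sigma^{-1}(P_{\sigma/2}f_2)(\sqrt\sigma\,\z)$ also has a
Hessian of norm at most $1$.
To differentiate $\Psi$ along $q+1$ unit vectors, place two derivatives on
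$\tilde\Psi$ and the other $q-1$ on the Gaussian density.
These $q-1$ vectors span a space of dimension at most $q-1$, and the density
factors over this space and its orthogonal complement.
Hence the $L^1$ norm of the differentiated density is bounded in terms of $q$
alone.
This gives (P2) with $\lambda=1$.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose there exists an $(m,\lambda)$-profile, and let
$\Lambda = d^{1+1/q}\, m\, \lambda^{2-2/q}$.
Then every algorithm as in Theorem \ref{thm:meta} satisfies
$\sup_{J\in\Sq} E[J(\hat\bth) - J^*] \gtrsim R(\Lambda,T)$.
\end{lemma}

\begin{proof}
Let $\varepsilon = R(\Lambda,T)$ and $a_0 = \min\{1/34, 1/C_q\}$.
Define $\delta>0$ and $a$ by
\[
d\,\lambda^{2q-2}\delta^{2q} = \varepsilon , \qquad a = a_0 (\lambda\delta)^{q-1} .
\]
Since $(\lambda\delta)^{2q} = \varepsilon\lambda^2/d \leq 1$, we have
$a \leq a_0$. Moreover,
\begin{equation}\label{eq:scales}
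a^2\delta^2 d = a_0^2\,\varepsilon , \qquad
a^2\delta^4 = a_0^2\, m\, \varepsilon^{1+1/q}/\Lambda \leq a_0^2\, m/T .
\end{equation}

\textbf{Step 1: The hard functions.}
For $\bom \in \R^d$, let
\[
J_{\bom}(\bth) := \tfrac12\nm{\bth}^2 +
a\delta^2\, \Psi\big( \bth/\delta + \bom + a\nabla\Psi(\bom) \big) .
\]
By (P1), $\frac12 I \preceq \nabla^2 J_{\bom} \preceq \frac32 I$.
This implies (PL) and the Lipschitz bound on the gradient.
If $q \geq 2$, then (P2) gives
$\nm{D^{q+1}J_{\bom}} \leq a\, C_q (\lambda\delta)^{1-q} \leq 1$.
The shift has been chosen so that the minimizer is explicit.
Indeed, the gradient vanishes at
\[
\bth^*(\bom) = -a\delta\,\nabla\Psi(\bom) .
\]
Also $J_{\bom}(\bz) - J_{\bom}^* \leq \frac34\nm{\bth^*(\bom)}^2
\leq 96 a_0^2 \varepsilon \leq 1$.
Therefore $J_{\bom} \in \Sq$.

\textbf{Step 2: The information in one query.}
Fix the seed and the observations $\y = (y_1,\dots,y_n)$.
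This fixes all the query points.
Put $F_t(\bom) = J_{\bom}(\x_t^+) - J_{\bom}(\x_t^-)$. Then
\[
\nabla F_t(\bom) = a\delta^2 \big( I + a\nabla^2\Psi(\bom) \big)
\big[ \nabla\Psi(\z^+) - \nabla\Psi(\z^-) \big] ,
\]
where $\z^\pm = \x_t^\pm/\delta + \bom + a\nabla\Psi(\bom)$.
By (P4), \eqref{eq:scales} and the scale invariance of $\ell$,
\begin{equation}\label{eq:fisher}
\nm{\nabla F_t(\bom)}^2
\leq \frac94 \cdot 512\, a^2\delta^4\, \frac dm\, \ell(\x_t^+ - \x_t^-)
\leq \frac dT\, \ell(\x_t^+ - \x_t^-) ,
\end{equation}
because $1152\, a_0^2 \leq 1$.

\textbf{Step 3: The van Trees argument.}
Let $\bom$ be standard Gaussian, independent of the seed and the noise, and run
the algorithm on $J_{\bom}$.
Given the seed, the joint density of $\bom$ and the observations is
\[
p(\bom,\y) = \varphi_d(\bom) \prod_{t=1}^n \varphi_1\big( y_t - F_t(\bom) \big) ,
\]
where $\varphi_j$ is the standard Gaussian density on $\R^j$.
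The score is
\[
\mathbf S := \nabla_{\bom} \log p = -\bom + \sum_{t=1}^n \xi_t \nabla F_t(\bom) .
\]
The vector $\nabla F_t(\bom)$ is determined by $\bom$, the seed and
$\xi_1,\dots,\xi_{t-1}$.
Hence the terms of $\mathbf S$ are orthogonal in $L^2$.
By \eqref{eq:fisher} and the bound on the expected cost,
$E\nm{\mathbf S}^2 \leq 2d$.

We may assume that $E\nm{\hat\bth - \bth^*(\bom)}^2$ is finite, so that Fubini's
theorem applies.
For a fixed seed and fixed $\y$, the output $\hat\bth$ does not depend on $\bom$.
Further, $\bth^*$ and its derivative are bounded, while $p$ and
$\nabla_{\bom}p$ have Gaussian decay in $\bom$.
Integration by parts in $\bom$, followed by (P3), gives
\[
E \IP{\bth^*(\bom) - \hat\bth}{\mathbf S}
= - E \operatorname{div} \bth^*(\bom)
= a\delta\, E \tr\nabla^2\Psi(\bom) \geq a\delta d/8 .
\]
By strong convexity, Schwarz' inequality and \eqref{eq:scales},
\[
E[ J_{\bom}(\hat\bth) - J_{\bom}^* ]
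\geq \frac14 E\nm{\hat\bth - \bth^*(\bom)}^2
\geq \frac14 \cdot \frac{(a\delta d/8)^2}{2d}
= \frac{a_0^2}{512}\,\varepsilon .
\]
The supremum over $\Sq$ is at least this average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meta}]
Lemmas \ref{lem:profile} and \ref{lem:info} give the bound with
$\Lambda = d^{1+1/q}m(\D)$.
For the other term, let
\[
\Psi(\z) = d\big( 1 - e^{-\nm{\z}^2/(2d)} \big)
= d\big( 1 - E\cos( \IP{\g}{\z}/\sqrt d ) \big) .
\]
The second expression shows that $\nm{D^j\Psi} \leq d^{1-j/2} E|g_1|^j$ for
$j \geq 1$.
This gives (P1), (P2) and (P4) with $m=1$ and $\lambda = \sqrt d$, since
$\ell(\vb) \geq 1$ for $\vb \neq \bz$. Also
\[
E\tr\nabla^2\Psi(\g) = E\IP{\g}{\nabla\Psi(\g)}
= d\,(1+1/d)^{-1-d/2} \geq d/(2\sqrt e) ,
\]
which gives (P3).
Thus Lemma \ref{lem:info} applies with $\Lambda = d^2$.
\end{proof}

\section{Convergence Theorems for the SHB Algorithm}\label{sec:upper}

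\subsection{A Rate in Terms of Bias and Variance}

Let $\h(\bth,c)$ be a gradient estimator computed from one query.
Suppose there are numbers $\beta \geq 1$, $\nu \geq d$ and $C_0 \geq 1$ such that,
for all $J \in \Jq$, all $\bth$, and all $0 < c \leq \beta^{-1/(2q)}$,
\begin{equation}\label{eq:est}
\nm{E\h - \nabla J(\bth)}^2 \leq C_0\,\beta c^{2q} , \qquad
E\nm{\h}^2 \leq C_0 \big[ d\,\nm{\nabla J(\bth)}^2 + \nu/c^2 \big] .
\end{equation}
We run \eqref{eq:shb} from $\bth_{-1} = \bth_0 = \bz$, with
$\h_{t+1} = \h(\bth_t,c_t)$ and fresh randomness at each step.

\begin{theorem}\label{thm:shb}
Suppose \eqref{eq:est} holds, and let $\mu \in [0,1)$. Define
\[
\Lambda = \nu\beta^{1/q} , \qquad
\tau_t = t + \frac{128\, C_0\Lambda}{1-\mu} , \qquad
\varepsilon_t = (\Lambda/\tau_t)^{q/(q+1)} ,
\]
and choose $\alpha_t = 8(1-\mu)/\tau_t$ and $c_t = (\varepsilon_t/\beta)^{1/(2q)}$.
Then the following hold for every $J\in\Jq$.
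\begin{enumerate}
\item For all $T \geq 1$, we have
$E[J(\bth_T) - J^*] \leq 272\, C_0 (1-\mu)^{-1} R(\Lambda,T)$.
\item Almost surely, $J(\bth_t) - J^* = o(t^{-\gamma})$ for every
$\gamma < q/(q+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the variables of \cite{LiuYuan,TV} and the Lyapunov function of \cite{TV}.
Put $\eta = 8/\tau_t$ and
\[
\ub_t = -\frac{\mu}{1-\mu}(\bth_t - \bth_{t-1}) , \qquad
\w_t = \bth_t - \ub_t , \qquad
V_t = J(\w_t) - J^* + \nm{\ub_t}^2 .
\]
Then $\w_{t+1} = \w_t - \eta\h_{t+1}$ and
$\ub_{t+1} = \mu\ub_t + \mu\eta\h_{t+1}$.
Write $\mathbf G = \nabla J(\w_t)$.
Note that $\varepsilon_t \leq 1$, that $\nu/c_t^2 = \tau_t\varepsilon_t$, and that
$\nm{\nabla J(\bth_t) - \mathbf G} \leq 2\nm{\ub_t}$.
Hence \eqref{eq:est} gives
\begin{align*}
\tfrac12\nm{E_t\h_{t+1} - \mathbf G}^2 &\leq C_0\varepsilon_t + 4\nm{\ub_t}^2 , \\
E_t\nm{\h_{t+1}}^2 &\leq
C_0 d\,\big( 2\nm{\mathbf G}^2 + 8\nm{\ub_t}^2 \big) + C_0\tau_t\varepsilon_t .
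\end{align*}
Next we use Lemma \ref{lem:smooth}, the inequality
$-2\IP{\mathbf G}{\z} \leq \nm{\z - \mathbf G}^2 - \nm{\mathbf G}^2$, and the
convexity of $\nm{\cdot}^2$. These lead to
\begin{align*}
E_t J(\w_{t+1}) &\leq J(\w_t) - \frac\eta2\nm{\mathbf G}^2
+ \eta\big( C_0\varepsilon_t + 4\nm{\ub_t}^2 \big) + \eta^2 E_t\nm{\h_{t+1}}^2 , \\
E_t\nm{\ub_{t+1}}^2 &\leq \mu\nm{\ub_t}^2 + \frac{\eta^2}{1-\mu} E_t\nm{\h_{t+1}}^2 .
\end{align*}
Because $\Lambda \geq d$, we have $\eta \leq (1-\mu)/(16 C_0 d)$, so that
$2\eta^2/(1-\mu) \leq \eta/(8C_0d)$.
Adding the two bounds and then using (PL) gives
\begin{equation}\label{eq:rec}
\begin{split}
E_t V_{t+1} &\leq V_t - \frac\eta4\nm{\mathbf G}^2 - (1-\mu-5\eta)\nm{\ub_t}^2
+ \frac{C_1\varepsilon_t}{\tau_t} \\
&\leq \Big( 1 - \frac{2}{\tau_t} \Big) V_t + \frac{C_1\varepsilon_t}{\tau_t} ,
\end{split}
\end{equation}
where $C_1 = 136\,C_0/(1-\mu)$.
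Now $V_0 \leq 1 \leq C_1\varepsilon_0$ and
$\varepsilon_{t+1} \geq (1 - 1/\tau_t)\varepsilon_t$.
By induction, $E V_t \leq C_1\varepsilon_t$ for all $t$.
Lemma \ref{lem:smooth} also shows that
\[
J(\bth_t) - J^* \leq J(\w_t) - J^* + \tfrac14\nm{\mathbf G}^2 + 2\nm{\ub_t}^2
\leq 2V_t .
\]
Since $\varepsilon_T \leq R(\Lambda,T)$, Item 1 follows.

For Item 2, let $0<\gamma<q/(q+1)$ and $Z_t = \tau_t^\gamma V_t$.
By \eqref{eq:rec},
$E_t Z_{t+1} \leq Z_t + 2C_1\tau_t^{\gamma-1}\varepsilon_t$, and the last term is
summable.
By Lemma \ref{lem:RS}, $Z_t$ is bounded almost surely.
It remains to let $\gamma$ increase to $q/(q+1)$ along a sequence.
\end{proof}

The exponent $q/(q+1)$ is that of \cite{PT}.
Our concern is with $\Lambda$, that is, with making $\nu\beta^{1/q}$ as small as
Theorem \ref{thm:meta} permits.

\subsection{A Gradient Estimator With Sparse Perturbations}

Let $p = \lceil q/2 \rceil$, and let $X$ be uniform on $\{\pm1,\dots,\pm p\}$.
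There is an odd function $\kappa$ on this set such that
\begin{equation}\label{eq:kernel}
E[\kappa(X) Q(X)] = Q'(0)
\quad \text{for every polynomial $Q$ of degree at most $q$.}
\end{equation}
Indeed, \eqref{eq:kernel} is automatic for even monomials, and for
$x, x^3, \dots, x^{2p-1}$ it is a nonsingular Vandermonde system in
$\kappa(1),\dots,\kappa(p)$.

Suppose $d = bkn$ for positive integers $b,k,n$.
Index an orthonormal basis of $\R^d$ as $\eb_{a,j,i}$, with $a\in[b]$, $j\in[k]$
and $i\in[n]$.
Thus the basis is divided into $b$ cells, and each cell into $k$ groups of $n$
vectors.
We select one cell, and one vector from each of its groups.
Precisely, let $A$ be uniform on $[b]$, let $I_1,\dots,I_k$ be uniform on $[n]$,
and let $X_0,\dots,X_k$ be copies of $X$, all independent. Define
\[
\bD = \sum_{j=1}^k X_j\, \eb_{A,j,I_j} , \qquad
\mathbf W = \frac dk\, \kappa(X_0) \sum_{j=1}^k \kappa(X_j)\, \eb_{A,j,I_j} ,
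\]
\begin{equation}\label{eq:h}
\h = \frac{ J(\bth + cX_0\bD) - J(\bth - cX_0\bD) + \xi }{2c}\, \mathbf W .
\end{equation}
For $q \leq 2$ we have $p=1$ and $\kappa(x)=x$.
Then \eqref{eq:h} has the law of the SPSA gradient on a random block of $k$ basis
vectors, multiplied by the usual factor $d/k$.
For larger $q$, the weight $\kappa(X_j)$ cancels the bias caused by the coordinate
being estimated, and $\kappa(X_0)$ cancels the bias caused by the other $k-1$.

\begin{lemma}\label{lem:est}
The estimator \eqref{eq:h} satisfies \eqref{eq:est} with
\[
\beta = d + b k^q , \qquad \nu = d^2/k ,
\]
and with a constant $C_0$ that depends only on $q$.
\end{lemma}

\begin{proof}
We begin with the auxiliary function
\[
\rb(\vb) := E\big[ \kappa(X_0) X_0 \nabla J(\bth + cX_0\vb) \big] - \nabla J(\bth) .
\]
By \eqref{eq:kernel}, $\rb(\bz) = \bz$. We claim that
\begin{equation}\label{eq:rlip}
\nm{\rb(\vb) - \rb(\vb')} \lesssim c^q k^{(q-1)/2}\, \nm{\vb - \vb'}
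\quad \text{whenever } \nm{\vb}, \nm{\vb'} \leq p\sqrt k .
\end{equation}
For $q=1$ this follows directly from (S1).
For $q \geq 2$,
\[
D\rb(\vb) = c\,E[\kappa(X_0) X_0^2\, \nabla^2 J(\bth + cX_0\vb)] .
\]
By Taylor's theorem, the Hessian here is a polynomial of degree at most $q-2$ in
$X_0$, plus a matrix of norm $O((c\nm{\vb})^{q-1})$.
The polynomial contributes zero by \eqref{eq:kernel}, and \eqref{eq:rlip} follows.

\textbf{Bias.}
Changing the sign of $X_0$ shows that
$E\h = c^{-1}E[J(\bth + cX_0\bD)\mathbf W]$.
Fix $\eb = \eb_{a,j,i}$.
Let $E^a$ denote expectation given $A=a$, and let $\bD^j$ be $\bD$ with its $j$-th
term removed.
The event $\{A=a, I_j=i\}$ has probability $k/d$. Hence
\[
\IP{E\h}{\eb} = c^{-1} E^a\big[ \kappa(X_0)\kappa(X_j)\,
J(\bth + cX_0\bD^j + cX_0X_j\eb) \big] .
\]
Expand $J$ to degree $q$ in $X_j$, with remainder $O(c^{q+1})$, and average over
$X_j$ using \eqref{eq:kernel}. The result is
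\begin{equation}\label{eq:biascomp}
\IP{E\h - \nabla J(\bth)}{\eb} = \IP{E^a\rb(\bD^j)}{\eb} + O(c^q) .
\end{equation}
The vector $E^a\rb(\bD^j)$ depends on $j$, and bounding it separately for each
$j$ would lose a factor of $k$.
We therefore compare it with $E^a\rb(\bD)$, which does not depend on $j$.
Since $\nm{\bD} \leq p\sqrt k$ and $\nm{\bD - \bD^j} \leq p$, it follows from
\eqref{eq:rlip} that
\[
\sum_{j,i} \IP{E^a\rb(\bD^j)}{\eb_{a,j,i}}^2
\leq 2\nm{E^a\rb(\bD)}^2 + 2\sum_{j=1}^k \nm{E^a[\rb(\bD^j) - \rb(\bD)]}^2
\lesssim c^{2q}k^q .
\]
Squaring \eqref{eq:biascomp} and summing over the basis now gives
$\nm{E\h - \nabla J(\bth)}^2 \lesssim c^{2q}(bk^q + d)$.

\textbf{Second moment.}
We have $\nm{\mathbf W}^2 \lesssim d^2/k$.
By Lemma \ref{lem:smooth}, the fraction in \eqref{eq:h} equals
$X_0\IP{\nabla J(\bth)}{\bD} + O(ck) + \xi/(2c)$.
Also $E\IP{\nabla J(\bth)}{\bD}^2 \leq p^2 (k/d)\nm{\nabla J(\bth)}^2$. Thus
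\[
E\nm{\h}^2 \lesssim d\,\nm{\nabla J(\bth)}^2 + (d^2/k)\,( c^2k^2 + c^{-2} ) .
\]
If $c^{2q} \leq 1/\beta$, then $c^2k \leq 1$, and so $c^2k^2 \leq c^{-2}$.
\end{proof}

Divisibility is not an obstacle.
Suppose $d \leq d' = bkn \leq 2d$, and let $\pi : \R^{d'} \to \R^d$ delete $d'-d$
of the coordinates.
Then $J\circ\pi$ satisfies the standing assumptions on $\R^{d'}$.
If $\h$ is its estimator \eqref{eq:h}, then $\pi\h$ satisfies \eqref{eq:est} for
$J$, with $d'$ in place of $d$ in $\beta$ and $\nu$, and with $C_0$ doubled.
It requires one query along $\pi\bD$.
We use this padding below without further comment.

\section{Application to Block Updating and to SPSA}\label{sec:appl}

We say that \textbf{SHB attains $\Lambda$} if, for every fixed $\mu\in[0,1)$,
there are deterministic sequences $\{\alpha_t\}$ and $\{c_t\}$ such that
$E[J(\bth_T) - J^*] \lesssim R(\Lambda,T)$ for all $J\in\Jq$ and all $T \geq 1$.
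Each iteration uses one query.

\subsection{The Critical Block Size}

\begin{theorem}\label{thm:block}
Let $q \geq 1$.
\begin{enumerate}
\item For all $1 \leq k \leq d$ and $T \geq 1$,
\[
\Err_T(\D_k) \asymp R(\Lambda_k,T) , \quad \text{where} \quad
\Lambda_k = d^2 \max\Big\{ 1 , \frac{d^{1/q}}{k} \Big\} .
\]
SHB attains $\Lambda_k$ with perturbations and gradient estimates that have at most
$k$ nonzero components.
\item Consider any algorithm, with blocks of possibly random and adaptive size.
Suppose that, for every $J\in\Sq$, the expected total number of nonzero components
of the vectors $\x_t^+ - \x_t^-$ is at most $M$.
Then its worst-case expected error on $\Sq$ is $\gtrsim R(d^{2+1/q},M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in Item 1 follows from Theorem \ref{thm:meta} and Lemma
\ref{lem:depth}.
For the upper bound, use \eqref{eq:h} in the standard basis, with $b=1$ and
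$n = \lceil d/k\rceil$.
By Lemma \ref{lem:est},
$\nu\beta^{1/q} \asymp (d^2/k)(d+k^q)^{1/q} \asymp \Lambda_k$, and Theorem
\ref{thm:shb} applies.
For Item 2, apply Theorem \ref{thm:meta} to $\D_1$.
For this dictionary $\ell$ counts the nonzero components, and $m(\D_1) > d/12$.
\end{proof}

Item 2 covers the Bernoulli sampling of \cite{TV}, when it is applied to the
perturbation.
If each coordinate is perturbed at step $t$ with probability $\rho_t$, then the
error is $\gtrsim R(d^{1+1/q},\sum_t\rho_t)$, whatever the update rule.

The theorem also tells us when blocks save work, if work is measured by the number
of perturbed coordinates.
For $q=1$ they never save more than a constant factor, because $k\Lambda_k = d^3$
for every $k$.
For $q \geq 2$, the block size $k = \lceil d^{1/q}\rceil$ is optimal both in queries
and in work, and it reduces the work of full perturbation by a factor of order
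$d^{1-1/q}$.

\subsection{Finitely Many Directions, and Low Rank}

Let $\Err_T^N$ denote the infimum of $\Err_T(\D)$ over all dictionaries with at
most $N$ lines, and recall that $s = \log(eN/d)$.

\begin{theorem}\label{thm:N}
Let $N \geq d$ and $T \geq 1$.
\begin{enumerate}
\item If $q=1$, then $\Err_T^N \asymp R\big( d^3/\min\{d,s\} , T \big)$.
\item If $q \geq 2$, then
\[
R\Big( d^2\max\Big\{1,\frac{d^{1/q}}{s}\Big\} , T \Big)
\lesssim \Err_T^N \lesssim
R\Big( d^2\max\Big\{1,\frac{d^{1/q}\log(es)}{s}\Big\} , T \Big) .
\]
\end{enumerate}
Both upper bounds are attained by SHB.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:meta} and Lemma \ref{lem:depth}.
For the upper bounds, take an integer $1 \leq k \leq d^{1/q}$, and use \eqref{eq:h}
with $n = k^{q-1}$ and $b = \lceil d/k^q\rceil$.
Then $\beta \asymp d$, and SHB attains $d^{2+1/q}/k$ by Theorem \ref{thm:shb}.
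It remains to choose $k$ so that at most $N$ lines are used.

If $q=1$, there are at most $b\,2^{k-1} \leq d\,2^{k-1}$ lines.
So we can take $k = \min\{d, 1+\lfloor\log_2(N/d)\rfloor\}$, which is of order
$\min\{d,s\}$.

If $q \geq 2$, there are $d$ lines for $k=1$, and at most $d\,(2pk^{q-1})^k$ in
general.
Take the largest $k \leq d^{1/q}$ such that either $k=1$ or
$k\log(2pk^{q-1}) \leq s-1$.
Since $k+1$ is not admissible, $k \gtrsim \min\{d^{1/q}, s/\log(es)\}$.
\end{proof}

For $q=1$, it follows that the unrestricted rate $d/\sqrt T$ requires
$\log N \gtrsim d$.
With a number of directions polynomial in $d$, the coordinatewise rate
$d^{3/2}/\sqrt T$ can be improved by a factor of order at most $\sqrt{\log d}$.

\begin{corollary}
Let $q=1$, and let $\D$ be the dictionary of matrices of rank at most $r$.
Then $\Err_T(\D) \asymp R(d^{5/2}/r, T)$, and SHB attains this rate.
\end{corollary}

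\begin{proof}
The lower bound again follows from Theorem \ref{thm:meta} and Lemma \ref{lem:depth}.
For the upper bound, pad the number of rows to a multiple of $r$.
Use \eqref{eq:h} with $n=1$ and $k = r\sqrt d$, each cell consisting of the entries
of $r$ rows.
The perturbations have rank at most $r$, and $\nu\beta \asymp d^3/k$.
\end{proof}

\subsection{The Price of Pairwise Independence}

We return to the unmodified SPSA gradient \eqref{eq:spsa}, with $\bD$ drawn afresh
at each step from a fixed law on $\{-1,1\}^d$ with Rademacher components.

\begin{theorem}\label{thm:pair}
Let $q \in \{1,2\}$, and let SHB use the gradient \eqref{eq:spsa}.
\begin{enumerate}
\item If the components of $\bD$ are mutually independent, then SHB attains $d^2$.
\item If they are pairwise independent, then SHB attains $d^{2+1/q}$.
\item There is a pairwise independent law such that the dictionary $\D$ generated by
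its support satisfies $\Err_T(\D) \gtrsim R(d^{2+1/q},T)$ for all $T$.
\item If $q=1$ and $N \geq 2d$, there is a pairwise independent law, supported on at
most $N$ lines, with which SHB attains the optimal value $d^3/\min\{d,s\}$ of
Theorem \ref{thm:N}.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Theorem \ref{thm:shb} and Lemma \ref{lem:est}, with $b=n=1$ and
$k=d$.

For Item 2, write the fraction in \eqref{eq:spsa} as
$\IP{\nabla J(\bth)}{\bD} + Z + \xi/(2c)$.
By Taylor's theorem, $|Z| \lesssim c^q d^{(q+1)/2}$; note that the quadratic terms
cancel when $q=2$.
By pairwise independence, $\Delta_1,\dots,\Delta_d$ are orthonormal in $L^2$.
Hence the bias equals $E[Z\bD]$, and Bessel's inequality gives
\[
\nm{E[Z\bD]}^2 \leq EZ^2 \lesssim c^{2q}d^{q+1} .
\]
If $c^{2q}d^{q+1} \leq 1$, then $EZ^2 \lesssim 1 \leq c^{-2}$, and so
$E\nm{\h}^2 \lesssim d\,\nm{\nabla J(\bth)}^2 + d/c^2$.
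Thus \eqref{eq:est} holds with $\beta = d^{q+1}$ and $\nu = d$, and Theorem
\ref{thm:shb} applies.

Items 3 and 4 use one construction.
Given $1 \leq k \leq d$, let $b$ be the least power of two with $bk \geq d$, so that
$bk < 2d$.
Let $H$ be a $b\times b$ Hadamard matrix with rows $H_1,\dots,H_b$.
Let $A$ be uniform on $[b]$, and let $\mathbf X$ be uniform on $\{-1,1\}^k$ and
independent of $A$. Put
\[
\tilde\bD = H_A \otimes \mathbf X \in \{-1,1\}^{bk} .
\]
The entries of $\tilde\bD$ have mean zero, and they are uncorrelated because
$H^\top H = bI$.
Uncorrelated signs with mean zero are pairwise independent.
Hence the first $d$ entries of $\tilde\bD$ have a pairwise independent law.
Its support spans $\R^d$ and lies on at most $b\,2^{k-1} \leq d\,2^k$ lines.

With $k=1$ there are at most $2d$ lines, so that $m(\D) \gtrsim d$ by Lemma
\ref{lem:depth}.
Item 3 now follows from Theorem \ref{thm:meta}.

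For Item 4, take $k = \min\{d,\lfloor\log_2(N/d)\rfloor\}$.
The vectors $b^{-1/2}H_a\otimes\eb_j$, where $\eb_j$ runs over the standard basis of
$\R^k$, form an orthonormal basis of $\R^{bk}$.
In this basis and with $n=1$, the estimator \eqref{eq:h} has the same law as
\eqref{eq:spsa} with perturbation $\tilde\bD$ and increment $c/\sqrt b$.
By Lemma \ref{lem:est} and Theorem \ref{thm:shb}, SHB attains $d^3/k$, and
$k \asymp \min\{d,s\}$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For algorithms that see a function of class $\Jq$ only through the noisy differences
\eqref{eq:query}, we have shown the following.
\begin{itemize}
\item The depth of the set of perturbation directions limits the rate of every
algorithm.
\item Perturbing $k$ coordinates at a time multiplies the required number of queries
by a factor of order $\max\{1,d^{1/q}/k\}$.
\item Under the smoothness ($q=1$) and pairwise independence assumed in \cite{TV},
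the best possible guarantee on the expected error is
$\min\{1,d^{3/2}/\sqrt T\}$, and SHB achieves it.
A better guarantee requires stronger hypotheses, such as mutual independence.
\end{itemize}

Several questions remain.
For $q \geq 2$, we have not removed the factor $\log(es)$ in Theorem \ref{thm:N}.
We do not claim that Theorem \ref{thm:meta} is sharp for every dictionary.
Our lower bounds concern the expected error at a given horizon, and the hard function
may depend on that horizon; pathwise lower bounds for a single function would need a
further argument.
Finally, we have fixed the condition number and the noise level.
It would be of interest to know how the depth interacts with poor conditioning, where
momentum may change more than the constants.

\end{document}
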